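\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\Acc}{\mathtt{Acc}}
\newcommand{\Rej}{\mathtt{Rej}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Hypothesis Testing and R\'enyi Differential Privacy:\\ A Short Proof of the Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The guarantee of differential privacy can be stated entirely in terms of the errors made by hypothesis tests. Balle, Barthe, Gaboardi, Hsu and Sato proved that the guarantee of R\'enyi differential privacy cannot: for no finite $k$ is the R\'enyi divergence recovered by decision rules with $k$ outcomes.

We give a proof that needs only the sum of a geometric series. For each order $\alpha>1$ we exhibit two geometric distributions whose R\'enyi sum is infinite, although each outcome of any decision rule contributes at most $3^\alpha$. This one pair handles every $k$, and it shows that the gap can be infinite. We also give short, self-contained proofs of the accompanying results, including the conversion from R\'enyi differential privacy to differential privacy.
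\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS} limits how much the output of a data analysis may depend on any one person. Its meaning is often explained through an observer who sees the output and tests which of two adjacent datasets produced it. A mechanism is $(\varepsilon,\delta)$-differentially private exactly when the two error rates of every such test lie in a certain \emph{privacy region}~\cite{WZ,KOV}. For composing many analyses, however, it is convenient to use definitions based on the R\'enyi divergence~\cite{BS,Mironov}, and one would like to explain these in the same way.

Balle, Barthe, Gaboardi, Hsu and Sato~\cite{BBGHS} determined when this is possible. They call a divergence \emph{$k$-generated} if it equals the supremum of its values after randomized decision rules with $k$ outcomes. Their main theorem has three parts:
\begin{itemize}
\item[(a)] a divergence has a hypothesis testing interpretation precisely when it is $2$-generated;
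\item[(b)] the divergence underlying differential privacy is $2$-generated;
\item[(c)] the R\'enyi divergence of any order $\alpha>1$ is $\infty$-generated, but is not $k$-generated for any finite $k$.
\end{itemize}
The substance lies in the negative half of (c). It is the reason why conversions from R\'enyi differential privacy to error rates, including the optimal one of Riess et al.~\cite{RGCSK}, go through a binary reduction of the divergence.

The proof in~\cite[App.~B.9]{BBGHS} chooses, for each $k$, two distributions on $k+1$ points. A Birkhoff--von Neumann type decomposition and joint convexity reduce randomized rules to finitely many deterministic ones. Each of these merges two points, and so loses some divergence by the equality case of Jensen's inequality. The shortest alternative we know combines the equality case of the data-processing inequality (see~\cite{LV}) with continuity of the divergence on the compact set of rules. Both arguments must first show that every rule loses something, and then that the loss stays away from zero.

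In this work we avoid both steps by making the divergence infinite. It then suffices to bound the contribution of a \emph{single outcome} by any constant. For two geometric distributions this is one inequality, which applies directly to randomized rules. It uses no decomposition, convexity, equality case or compactness.

The idea of spreading a divergence over many scales is not ours. Our likelihood ratio is a version of the textbook function that lies in weak $L^\alpha$ but not in $L^\alpha$. The closest results we know concern quantization. Bhatt, Nazer, Ordentlich and Polyanskiy~\cite[Prop.~5]{BNOP} show that a fixed number of levels may retain an arbitrarily small fraction of the KL divergence, and Pensia, Jog and Loh~\cite[Lem.~3.6]{PJL} show the same for the Hellinger distance. Mosonyi and Hiai~\cite{MH} study the supremum over binary rules under the name \emph{test-measured} R\'enyi divergence. We have not seen the argument below used for (c).

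The paper contains the following:
\begin{itemize}
\item[(1)] A new proof of the negative half of (c), with a stronger conclusion: one pair of distributions gives an infinite gap for all finite $k$ (Theorem~\ref{thm:gap}).
\item[(2)] Proofs of the rest of the main theorem from the definitions (Theorems~\ref{thm:dp}, \ref{thm:renyi} and~\ref{thm:ht}). These use standard arguments and no lemma of~\cite{BBGHS}.
\item[(3)] Two applications: the conversion rule of~\cite{BBGHS} by one use of the AM--GM inequality, and mechanisms that respect an arbitrarily strict R\'enyi privacy region but have no R\'enyi guarantee of that order.
\item[(4)] A short proof of the characterization of quasi-convex $k$-generated divergences, which extends to measurable spaces without the continuity assumption of~\cite{BBGHS}.
\end{itemize}
The proof of the main theorem is complete at the end of Section~\ref{sec:ht}.

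\section{Background: decision rules, privacy, and R\'enyi divergence}

\subsection{Decision rules and tests}

As in~\cite{BBGHS}, $\prob(X)$ is the set of discrete probability distributions on a set $X$. A \emph{decision rule} is a map $\gamma\colon X\to\prob(Y)$. Functions $X\to Y$ are regarded as \emph{deterministic} rules. For nonnegative functions $\mu,\phi$ on $X$, put
\[
\mu[\phi]=\sum_{x\in X}\phi(x)\mu(x).
\]
Each outcome $y$ of a rule gives a function $\gamma_y\colon X\to[0,1]$, namely $\gamma_y(x)=\gamma(x)(y)$. These functions sum to $1$. The rule sends $\mu\in\prob(X)$ to the distribution $\gamma\mu$ given by $(\gamma\mu)(y)=\mu[\gamma_y]$. We write $\gamma'\gamma$ for the rule that runs $\gamma$ and then $\gamma'$.

Let $[k]=\{1,\dots,k\}$ and $[\infty]=\{1,2,\dots\}$. A \emph{test} is a rule with outcomes in $[2]$, whose elements we call $\Acc$ and $\Rej$. Its \emph{error pair} for $\mu_1,\mu_2$ is $((\gamma\mu_1)(\Rej),(\gamma\mu_2)(\Acc))$. We write $E(\mu_1,\mu_2)$ for the set of error pairs of all tests.

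\subsection{Privacy definitions based on divergences}

A \emph{divergence} $\Delta$ assigns a value $\Delta_X(\mu_1\|\mu_2)\in[0,\infty]$ to each set $X$ and each pair $\mu_1,\mu_2\in\prob(X)$. We omit $X$ when it is clear. The \emph{$\varepsilon$-divergence}~\cite{BO} is
\[
\Delta^\varepsilon(\mu_1\|\mu_2)=\sup_{S\subseteq X}\bigl(\mu_1(S)-e^\varepsilon\mu_2(S)\bigr).
\]

Throughout, $\alpha>1$ is a real number and $\beta=\alpha/(\alpha-1)$, so that $1/\alpha+1/\beta=1$. Let $h(a,b)=a^\alpha b^{1-\alpha}$, with the usual conventions $h(0,0)=0$ and $h(a,0)=\infty$ for $a>0$. The \emph{R\'enyi sum} and the \emph{R\'enyi divergence} are
\[
H(\mu_1\|\mu_2)=\sum_{x\in X}h(\mu_1(x),\mu_2(x)),
\qquad
D^\alpha(\mu_1\|\mu_2)=\frac{\log H(\mu_1\|\mu_2)}{\alpha-1}.
\]

A \emph{mechanism} $\mathcal M$ maps inputs, which carry a symmetric adjacency relation, to distributions on a set of outputs.

\begin{definition}[DP and RDP~\cite{DMNS,Mironov}]
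A mechanism $\mathcal M$ is \emph{$(\varepsilon,\delta)$-DP} if $\Delta^\varepsilon(\mathcal M(x_0)\|\mathcal M(x_1))\le\delta$ for all adjacent $x_0,x_1$. It is \emph{$(\alpha,\rho)$-RDP} if $D^\alpha(\mathcal M(x_0)\|\mathcal M(x_1))\le\rho$ for all adjacent $x_0,x_1$.
\end{definition}

\section{$k$-generated divergences}

\subsection{$k$-cuts and $k$-generatedness}

The next definition records how much of a divergence survives when only $k$ answers are allowed.

\begin{definition}[\cite{BBGHS}]
For $k\in\{1,2,\dots,\infty\}$, the \emph{$k$-cut} of $\Delta$ is
\[
\overline{\Delta}^k_X(\mu_1\|\mu_2)=\sup_{\gamma\colon X\to\prob([k])}\Delta_{[k]}(\gamma\mu_1\|\gamma\mu_2).
\]
We call $\Delta$ \emph{$k$-generated} when $\overline{\Delta}^k=\Delta$.
\end{definition}

A standing assumption in~\cite{BBGHS} is the \emph{data-processing inequality} $\Delta(\gamma\mu_1\|\gamma\mu_2)\le\Delta(\mu_1\|\mu_2)$. Applied to a bijection and its inverse, it shows that any other set of size $k$ gives the same cut as $[k]$.

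\subsection{The divergence for DP is $2$-generated}

Part (b) is the Neyman--Pearson argument.

\begin{theorem}[{\cite[Thm.~16]{BBGHS}}]\label{thm:dp}
For every $\varepsilon$, we have $\overline{\Delta^\varepsilon}^2=\Delta^\varepsilon$.
\end{theorem}

\begin{proof}
For a test $\gamma$ and a set $A$ of outcomes, put $\phi=\sum_{y\in A}\gamma_y$. Then
\[
(\gamma\mu_1)(A)-e^\varepsilon(\gamma\mu_2)(A)=\sum_x\phi(x)\bigl(\mu_1(x)-e^\varepsilon\mu_2(x)\bigr).
\]
So the $2$-cut is the supremum of the right side over all $\phi\colon X\to[0,1]$, and $\Delta^\varepsilon$ is its supremum over indicator functions. Both are attained at the indicator of $\{x:\mu_1(x)>e^\varepsilon\mu_2(x)\}$.
\end{proof}

\subsection{R\'enyi is not finitely generated}

We come to the central step. If $\mu_2$ is proportional to $\mu_1^\beta$, then all points contribute equally to the R\'enyi sum. If $\mu_1$ also decays geometrically, then pooling any number of points into one outcome yields only a constant multiple of what one point contributes.

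\begin{theorem}\label{thm:gap}
Let $c=2^\beta-1$, and define two distributions on $\{1,2,\dots\}$ by
\[
\mu_1(n)=2^{-n},\qquad \mu_2(n)=c\,2^{-\beta n}.
\]
Then $H(\mu_1\|\mu_2)=\infty$, whereas $H(\gamma\mu_1\|\gamma\mu_2)\le 3^\alpha k$ for every finite $k$ and every decision rule $\gamma$ with $k$ outcomes.
\end{theorem}

\begin{proof}
Since $\beta(\alpha-1)=\alpha$, every term of $H(\mu_1\|\mu_2)$ equals $c^{1-\alpha}$, so the sum is infinite.

Fix an outcome $y$ and put $\phi=\gamma_y$. If $\phi=0$, this outcome contributes nothing. Otherwise write $\mu_2[\phi]=t^\beta$ with $t>0$. The points with $2^{-n}\le t$ have total $\mu_1$-mass at most $2t$. At every other point $\mu_1(n)\le t^{1-\beta}2^{-\beta n}\le t^{1-\beta}\mu_2(n)$, as $\beta>1$ and $c>1$. Hence
\[
\mu_1[\phi]\le 2t+t^{1-\beta}\mu_2[\phi]=3t.
\]
So each of the $k$ outcomes contributes at most $h(3t,t^\beta)=3^\alpha$.
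\end{proof}

The same pair gives examples with finite support and finite divergence. After applying the map $n\mapsto\min(n,N)$, the R\'enyi sum is finite and at least $(N-1)c^{1-\alpha}$. The bound $3^\alpha k$ still holds, because this map followed by a rule is again a rule.

\subsection{R\'enyi is $\infty$-generated}

The positive half of (c) is the classical data-processing inequality for $D^\alpha$ (see~\cite{vEH}), whose proof we include. When $H(\mu_1\|\mu_2)<\infty$, we have the pointwise identity
\begin{equation}\label{eq:factor}
\mu_1=w^{1/\alpha}\mu_2^{1/\beta},\qquad\text{where } w(x)=h(\mu_1(x),\mu_2(x)).
\end{equation}
It also holds where $\mu_2$ vanishes, since finiteness forces $\mu_1$ to vanish there.

\begin{theorem}[{\cite[Sec.~3.4.2]{BBGHS}}]\label{thm:renyi}
For every $\alpha>1$, the divergence $D^\alpha$ satisfies the data-processing inequality and is $\infty$-generated. It is not $k$-generated for any finite $k$.
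\end{theorem}

\begin{proof}
For data processing we may assume $H(\mu_1\|\mu_2)<\infty$. By~\eqref{eq:factor} and H\"older's inequality, $\mu_1[\gamma_y]\le w[\gamma_y]^{1/\alpha}\mu_2[\gamma_y]^{1/\beta}$, so $h(\mu_1[\gamma_y],\mu_2[\gamma_y])\le w[\gamma_y]$. Summing over $y$ gives $H(\gamma\mu_1\|\gamma\mu_2)\le H(\mu_1\|\mu_2)$.

For any pair, equality holds for a map $X\to[\infty]$ that is injective on the countable union of the two supports. Hence $D^\alpha$ is $\infty$-generated. For finite $k$, the pair of Theorem~\ref{thm:gap} has a finite $k$-cut and infinite divergence.
\end{proof}

\section{Hypothesis Testing Interpretations}\label{sec:ht}

It remains to prove (a). We first make its statement precise.

\begin{definition}
A divergence $\Delta$ has a \emph{hypothesis testing interpretation} if there are sets $R(\rho)\subseteq[0,1]^2$ such that, for all $\rho\ge0$, all $X$ and all $\mu_1,\mu_2\in\prob(X)$,
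\[
\Delta(\mu_1\|\mu_2)\le\rho\iff E(\mu_1,\mu_2)\subseteq R(\rho).
\]
The \emph{privacy region}~\cite{BBGHS} of an arbitrary divergence $\Delta$ is
\[
R^\Delta(\rho)=\bigl\{(\nu_1(\Rej),\nu_2(\Acc)) : \nu_1,\nu_2\in\prob([2]),\ \overline{\Delta}^2(\nu_1\|\nu_2)\le\rho\bigr\}.
\]
\end{definition}

The first assertion below is~\cite[Thm.~18]{BBGHS}. As in that paper, its proof consists of composing tests.

\begin{theorem}\label{thm:ht}
For every divergence $\Delta$,
\[
\overline{\Delta}^2(\mu_1\|\mu_2)\le\rho\iff E(\mu_1,\mu_2)\subseteq R^\Delta(\rho).
\]
Moreover, $\Delta$ has a hypothesis testing interpretation if and only if it is $2$-generated, and in that case one may take $R=R^\Delta$.
\end{theorem}

\begin{proof}
Let $\gamma$ range over tests on $X$ and $\gamma'$ over tests on $[2]$. The composites $\gamma'\gamma$ are exactly the tests on $X$, since $\gamma'$ may be the identity.

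The error pair of $\gamma$ lies in $R^\Delta(\rho)$ if and only if $\Delta(\gamma'\gamma\mu_1\|\gamma'\gamma\mu_2)\le\rho$ for all $\gamma'$. Quantifying over $\gamma$ gives the displayed equivalence, and with it an interpretation for every $2$-generated divergence.

Conversely, suppose that regions $R(\rho)$ interpret $\Delta$. By the first paragraph, $E(\mu_1,\mu_2)=\bigcup_\gamma E(\gamma\mu_1,\gamma\mu_2)$. So $\Delta(\mu_1\|\mu_2)\le\rho$ if and only if $\Delta(\gamma\mu_1\|\gamma\mu_2)\le\rho$ for all $\gamma$. As $\rho$ is arbitrary, $\Delta=\overline{\Delta}^2$.
\end{proof}

Theorems~\ref{thm:ht}, \ref{thm:dp} and~\ref{thm:renyi} are parts (a), (b) and (c) of the main theorem. In particular, $\Delta^\varepsilon$ has a hypothesis testing interpretation and $D^\alpha$ has none.

\section{Applications}

We now compare RDP with guarantees about tests, in both directions.

\subsection{Conversion from RDP to DP}

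Balle et al.\ improved Mironov's conversion rule~\cite[Prop.~3]{Mironov} by computing tangents to a curve that bounds the privacy region. Sato's formalization~\cite{Sato} also works with privacy regions, and Asoodeh et al.~\cite{ALCKS} obtain the optimal conversion from a joint range of divergences. The most direct earlier proof we know is that of Canonne, Kamath and Steinke~\cite[Prop.~12]{CKS}, who find a pointwise bound on the privacy loss by optimizing in one variable. The pointwise bound below is theirs. We only observe that it is the AM--GM inequality applied to~\eqref{eq:factor}, so that nothing needs to be optimized.

\begin{theorem}[{\cite[Thm.~21]{BBGHS}}]
Let $0<\delta<1$. Every $(\alpha,\rho)$-RDP mechanism is $(\varepsilon,\delta)$-DP for
\[
\varepsilon=\rho+\log\frac{\alpha-1}{\alpha}-\frac{\log\delta+\log\alpha}{\alpha-1}.
\]
\end{theorem}

\begin{proof}
Let $\mu_1,\mu_2$ be the output distributions on adjacent inputs, and put $K=e^{(\alpha-1)\rho}$, so that $\sum_xw(x)\le K$. The formula for $\varepsilon$ says that $(\alpha\delta/K)^{1/\alpha}(\beta e^\varepsilon)^{1/\beta}=1$. By~\eqref{eq:factor} and the inequality $a^{1/\alpha}b^{1/\beta}\le a/\alpha+b/\beta$,
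\[
\mu_1=(\alpha\delta w/K)^{1/\alpha}(\beta e^\varepsilon\mu_2)^{1/\beta}\le\delta w/K+e^\varepsilon\mu_2.
\]
Summing over any set $S$ gives $\mu_1(S)\le\delta+e^\varepsilon\mu_2(S)$.
\end{proof}

The proof is valid when $\varepsilon<0$, and the conclusion then holds with $\varepsilon=0$ as well.

\subsection{No Conversion from $k$-cuts to RDP}

Part (c) leaves open whether a small $k$-cut implies RDP of the same order with a worse parameter. The infinite gap rules this out.

\begin{corollary}
For every $\alpha>1$, finite $k$ and $\rho>0$, some mechanism $\mathcal M$ satisfies $\overline{D^\alpha}^k(\mathcal M(x_0)\|\mathcal M(x_1))\le\rho$ for all adjacent $x_0,x_1$, but is not $(\alpha,\rho')$-RDP for any finite $\rho'$.
\end{corollary}

\begin{proof}
Take $\mu_1,\mu_2$ from Theorem~\ref{thm:gap}, let $\mathbf d_0$ be the point mass at $0$, and let $0<\eta<1$. The mechanism has two adjacent inputs, with output distributions $\nu_i=(1-\eta)\mathbf d_0+\eta\mu_i$. Then $H(\nu_1\|\nu_2)=\infty$.

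A rule $\gamma$ with $k$ outcomes is a post-processing of the rule that sends $0$ to a fresh outcome and agrees with $\gamma$ elsewhere. By data processing,
\[
H(\gamma\nu_i\|\gamma\nu_j)\le 1-\eta+\eta H(\gamma\mu_i\|\gamma\mu_j).
\]
For $(i,j)=(1,2)$ the last R\'enyi sum is at most $3^\alpha k$. For $(i,j)=(2,1)$ it is at most $c^{\alpha-1}$, because $\mu_2\le c\mu_1$. So for small $\eta$ the right side is at most $e^{(\alpha-1)\rho}$ in both cases and for all $\gamma$.
\end{proof}

For $k=2$, Theorem~\ref{thm:ht} shows that every test against this mechanism has its error pair in $R^{D^\alpha}(\rho)$.

\section{Characterizing quasi-convex $k$-generated divergences}

A function is \emph{quasi-convex} if its sublevel sets are convex. A divergence is quasi-convex if each $\Delta_X$ is quasi-convex as a function of the pair $(\mu_1,\mu_2)$. For finite $k$ and $F\colon[0,1]^{2k}\to[0,\infty]$, define
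\[
\Delta^F_X(\mu_1\|\mu_2)=\sup_{g\colon X\to[k]}F(g\mu_1,g\mu_2).
\]
This is a supremum over partitions of $X$ into $k$ labelled, possibly empty, parts.

In place of the Birkhoff--von Neumann decomposition used in~\cite{BBGHS}, we use two classical facts. One is that a rule can draw its random seed before it sees its input~\cite{WW}. The other is the following lemma (see~\cite{RW,Pfanzagl}), in which $C$ need not be closed.

\begin{lemma}\label{lem:mean}
If a bounded random vector $V$ lies almost surely in a convex set $C\subseteq\mathbb R^d$, then $\mathbb EV\in C$.
\end{lemma}

\begin{proof}
Induct on the dimension of the affine hull $A$ of $C$; dimension $0$ is trivial. The mean $m$ lies in $A$. If $m\notin C$, separation gives a nonconstant affine function $\ell$ on $A$ with $\ell(m)=0$ and $\ell\ge0$ on $C$. Since $\mathbb E\ell(V)=0$, the vector $V$ lies almost surely in $C\cap\{\ell=0\}$. This convex set has smaller dimension, so it contains $m$, a contradiction.
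\end{proof}

\begin{theorem}[{\cite[Thm.~23]{BBGHS}, with its converse}]
Let $k$ be finite. A divergence is quasi-convex and $k$-generated if and only if it equals $\Delta^F$ for some quasi-convex $F\colon[0,1]^{2k}\to[0,\infty]$.
\end{theorem}

\begin{proof}
Let $F$ be quasi-convex. We claim that
\begin{equation}\label{eq:random}
\Delta^F_X(\mu_1\|\mu_2)=\sup_{\gamma\colon X\to\prob([k])}F(\gamma\mu_1,\gamma\mu_2).
\end{equation}
Only $\ge$ needs proof. Given $\gamma$, draw $U$ uniformly from $[0,1)$, and let $g_U(x)$ be the least $j$ with $\gamma_1(x)+\dots+\gamma_j(x)>U$. Then $g_U(x)$ has law $\gamma(x)$, so the vector $(g_U\mu_1,g_U\mu_2)$ has mean $(\gamma\mu_1,\gamma\mu_2)$. This vector always lies in the convex set $\{F\le\Delta^F_X(\mu_1\|\mu_2)\}$. By Lemma~\ref{lem:mean} so does its mean, which proves~\eqref{eq:random}.

The $k$-cut of $\Delta^F$ is the supremum of $F(g\gamma\mu_1,g\gamma\mu_2)$ over rules $\gamma$ and maps $g\colon[k]\to[k]$. The composites $g\gamma$ are exactly the rules with outcomes in $[k]$, so by~\eqref{eq:random} this cut is $\Delta^F$. Also $\Delta^F_X$ is quasi-convex, being a supremum of quasi-convex functions of $(\mu_1,\mu_2)$.

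Conversely, let $\Delta$ be quasi-convex and $k$-generated. Put $F=\Delta_{[k]}$ on pairs of probability vectors and $F=\infty$ elsewhere. Then $F$ is quasi-convex, and~\eqref{eq:random} gives $\Delta^F=\overline{\Delta}^k=\Delta$.
\end{proof}

For a measurable rule on an arbitrary measurable space, $g_u(x)$ is jointly measurable in $(u,x)$, and Fubini's theorem gives the same mean. The proof therefore applies unchanged, without the continuity of $F$ assumed in~\cite[App.~B.11]{BBGHS}.

\section{Conclusion}

We have reproved the separation between differential privacy and its R\'enyi relaxation using two geometric distributions. Every point contributes the same amount to their R\'enyi sum, while one outcome of a decision rule can collect only a bounded amount. Hence no finite number of outcomes recovers the divergence, or even bounds it.

\appendix

\section{Additional result: strictly convex $f$-divergences}

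The main theorem does not need this appendix. Balle et al.\ deduce (c) from a lemma on the divergences $\Delta^f(\mu_1\|\mu_2)=\sum_x\mu_2(x)f(\mu_1(x)/\mu_2(x))$, which also covers the KL divergence (order $1$) and the Hellinger distance. For completeness, we show that their pigeonhole argument can be run directly on randomized rules, so that this lemma needs no decomposition either.

\begin{lemma}[{\cite[App.~B.9]{BBGHS}}]
For strictly convex $f$ and finite $k$, the divergence $\Delta^f$ is not $k$-generated.
\end{lemma}

\begin{proof}
Put $p(a,b)=bf(a/b)$ for $a,b>0$, and $p(0,0)=0$. This function is positively homogeneous. Strict convexity of $f$ gives $p(u+v)\le p(u)+p(v)$, strictly when $u,v$ are not proportional. On $[k+1]$, let $\mu_1(x)$ be proportional to $x$ and let $\mu_2$ be uniform. No two of the vectors $v_x=(\mu_1(x),\mu_2(x))$ are proportional, so
\[
s=\min_{x\ne x'}\bigl(p(v_x)+p(v_{x'})-p(v_x+v_{x'})\bigr)>0.
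\]
Let $\gamma$ be a rule with $k$ outcomes. For each outcome $y$,
\[
p\Bigl(\sum_z\gamma_y(z)v_z\Bigr)\le\sum_z\gamma_y(z)p(v_z).
\]
Every point gives probability at least $1/k$ to some outcome, so two points $x\ne x'$ do so for the same outcome. For that outcome, splitting off $(v_x+v_{x'})/k$ before applying subadditivity lowers the right side by at least $s/k$. Summing over $y$ gives $\Delta^f(\gamma\mu_1\|\gamma\mu_2)\le\Delta^f(\mu_1\|\mu_2)-s/k$.
\end{proof}

\end{document}
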